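# Sharp parameter regions for inertial subgradient extragradient implicit rules constrained by a system of generalized equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a system of two generalized equilibrium problems (SGEP) in a real Hilbert space, with $\alpha$- and $\beta$-inverse-strongly monotone mappings and parameters $\mu_1,\mu_2>0$. Ceng et al. gave two implicit rules for hierarchical variational inequalities constrained by such a system, assuming $\mu_1<2\alpha$ and $\mu_2<2\beta$. We ask what the implicit step gains. Under their other standing hypotheses, we prove that both rules converge strongly whenever $\mu_1/\alpha+\mu_2/\beta\le4$, provided the weight of the implicit step tends to zero faster than the viscosity parameter. Beyond this line no weight sequence works for all data, and any nonempty closed subset of the plane can be the fixed-point set describing the SGEP. We also find the exact region, boundary included, in which a given constant weight gives convergence for all data. On part of the triangle the explicit versions of the rules diverge, for suitable data, under every admissible choice of weights.

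## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. All bifunctions $\Theta:C\times C\to\mathbb R$ below satisfy:

- (H1) $\Theta(v,v)=0$;
- (H2) $\Theta(v,w)+\Theta(w,v)\le0$;
- (H3) $\limsup_{t\downarrow0}\Theta((1-t)v+tu,w)\le\Theta(v,w)$;
- (H4) $\Theta(v,\cdot)$ is convex and lower semicontinuous.

**Lemma 1.1** ([5, 12]). *For $r>0$ and $u\in H$ there is exactly one $v=T_r^\Theta u\in C$ with $r\Theta(v,w)+\langle w-v,v-u\rangle\ge0$ for all $w\in C$. The mapping $T_r^\Theta$ is firmly nonexpansive.*

Let $B_1,B_2:H\to H$ be $\alpha$- and $\beta$-inverse-strongly monotone, and let $\mu_1,\mu_2>0$. The SGEP of Ceng and Yao [11] asks for $(x^*,y^*)\in C\times C$ with
$$
\begin{cases}
\Theta_1(x^*,x)+\langle B_1y^*,x-x^*\rangle+\mu_1^{-1}\langle x^*-y^*,x-x^*\rangle\ge0,&\forall x\in C,\\
\Theta_2(y^*,y)+\langle B_2x^*,y-y^*\rangle+\mu_2^{-1}\langle y^*-x^*,y-y^*\rangle\ge0,&\forall y\in C.
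\end{cases}\tag{1}
$$
For $\Theta_1=\Theta_2=0$ this is the general system of variational inequalities (GSVI) of [10]. Put
$$N_i=I-\mu_iB_i,\qquad T_i=T^{\Theta_i}_{\mu_i}N_i,\qquad G=T_1T_2,\qquad a=\frac{\mu_1}{2\alpha},\qquad b=\frac{\mu_2}{2\beta}.$$
By Lemma 1.1, (1) says that $x^*\in\operatorname{Fix}(G)$ and $y^*=T_2x^*$. The numbers $\mu_1,\mu_2$ belong to the problem, so a restriction on them limits which systems can be solved.

The usual restriction is $a,b<1$, which makes $G$ nonexpansive. Under it, Cai, Shehu and Iyiola [8] studied a viscosity implicit rule for the GSVI. Ceng et al. [9] later proposed two rules for a hierarchical variational inequality (HVI) constrained by (1), a pseudomonotone variational inequality and a common fixed-point problem. Both rules treat (1) through the implicit step
$$q_n=\sigma_np_n+(1-\sigma_n)Gq_n.\tag{2}$$

When $G$ is nonexpansive, the cheaper step $q_n=\sigma_np_n+(1-\sigma_n)Gp_n$ gives the same kind of descent inequality. It is therefore natural to ask whether (2) solves any system that the explicit step cannot, and if so, which. Define
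$$\Delta(\sigma)=2-a-b+\sigma(1-a)(1-b).$$
Under the hypotheses (r1)–(r7) of Section 3 we obtain the following answer. Here "works" means strong convergence to the solution of the HVI for all data and all starting points, and $\alpha_n$ is the viscosity parameter.

1. Some weight sequence $\{\sigma_n\}$ works if and only if $a+b\le2$. In that case every sequence with $\sigma_n/\alpha_n\to0$ works.
2. A constant weight $\sigma\in(0,1)$ works if and only if $a+b\le2$ and $\Delta(\sigma)\ge0$.
3. If $a+b\le2$ and $(2-a)(2-b)<1$, no admissible weight sequence works for the explicit step.

The line $a+b=2$ is also a threshold for the system itself. On and below it, $\operatorname{Fix}(G)$ is convex, and it is nonempty if $C$ is bounded. At every point above it, each of these properties fails for suitable data.

The closest earlier results are those of Bartz, Dao and Phan [1, Proposition 2.5 and Corollary 4.4] and Giselsson and Moursi [14, Theorem 4.2]. They imply that $G$ is conically averaged when $a,b<2$ and $(2-a)(2-b)>1$. We pass this hyperbola, beyond which $I-G$ need not be monotone.

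For $a+b<2$, our estimate (10) continues the computation of [1] beyond its stated range. It can be read as the averagedness of a resolvent of a cohypomonotone operator, as in [4, 13]. That argument does not settle the boundaries $\Delta(\sigma)=0$ and $a+b=2$, where we use a fourth-order inequality instead. The product-space formulation follows the treatment of two resolvents in [3]. The use of complex scalars as test operators comes from scaled relative graphs [16, 18].

Section 2 collects the tools. Section 3 proves solvability and convergence. Section 4 gives the examples showing sharpness.

## 2. Preliminaries

A mapping $B$ is *$\eta$-inverse-strongly monotone* if $\langle Bx-By,x-y\rangle\ge\eta\|Bx-By\|^2$ for all $x,y$. Equivalently, $I-2\eta B$ is nonexpansive. A mapping $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. We write
$$\operatorname{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$
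For continuous pseudomonotone $A$, Minty's lemma identifies this set with the closed convex set $\{x\in C:\langle Ay,y-x\rangle\ge0\ \forall y\in C\}$. A mapping $S$ is *asymptotically nonexpansive* if $S^n$ is $(1+\theta_n)$-Lipschitzian with $0\le\theta_n\to0$.

Given nonexpansive $S_k:H\to H$ and weights $0<\xi_k\le\bar\xi<1$, the *$W$-mapping* is $W_n=U_{n,1}$, where $U_{n,n+1}=I$ and $U_{n,k}=\xi_kS_kU_{n,k+1}+(1-\xi_k)I$.

**Lemma 2.1** ([20]; see [9, Propositions 2.2 and 2.3]). *Suppose $\bigcap_k\operatorname{Fix}(S_k)\ne\emptyset$. Each $W_n$ is nonexpansive and fixes this set pointwise. Moreover, $W_n$ converges uniformly on bounded sets to a nonexpansive $W$ with $\operatorname{Fix}(W)=\bigcap_k\operatorname{Fix}(S_k)$.*

**Lemma 2.2** ([15, 17]). *If $S:H\to H$ is asymptotically nonexpansive and has a fixed point, then $\operatorname{Fix}(S)$ is closed and convex. Also $I-S$ is demiclosed at zero: $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.*

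**Lemma 2.3** ([2]). *The sum of a maximal monotone operator and an everywhere defined monotone Lipschitzian mapping is maximal monotone. A maximal monotone operator has a closed convex zero set and a sequentially weak–strong closed graph. It has a zero if its domain is bounded.*

**Lemma 2.4** ([21]). *Let $V_n\ge0$ and $V_{n+1}\le(1-\gamma_n)V_n+\gamma_nv_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup v_n\le0$. Then $V_n\to0$.*

The next lemma keeps a term that the usual averagedness inequality discards.

**Lemma 2.5.** *Let $J$ be firmly nonexpansive, $U$ nonexpansive, $0<c<2$ and $T=J((1-c)I+cU)$. For $d=x-x'$ and $d'=Tx-Tx'$ put*
$$E=\|d\|^2-\|d'\|^2-(1-c)\|d-d'\|^2.$$
*Then $\|d'\|\le3\|d\|$, $E\ge0$ and*
$$\|d\|^2E\ge\vartheta_c\|d-d'\|^4,\qquad\text{where }\ \vartheta_c=(1-c)^2(5+4/\sqrt c)^{-2}.$$

*Proof.* Firm nonexpansiveness gives
$$\|d'\|^2\le(1-c)\langle d,d'\rangle+c\|d\|\|d'\|.$$
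Hence $\|d'\|\le3\|d\|$. Expanding the squares shows that the displayed inequality is equivalent to $E\ge c(\|d\|-\|d'\|)^2$.

The case $d=0$ is trivial, so by homogeneity let $\|d\|=1$. Then $E\le17$, whence $E\le5\sqrt E$. Therefore
$$|1-c|\,\|d-d'\|^2=\bigl|1-\|d'\|^2-E\bigr|\le4\bigl|1-\|d'\|\bigr|+E\le(4/\sqrt c+5)\sqrt E.\qquad\square$$

The lemma applies to $T_1$ with $c=a$ and to $T_2$ with $c=b$ when $a,b<2$, because
$$N_1=(1-a)I+a(I-2\alpha B_1),\qquad N_2=(1-b)I+b(I-2\beta B_2).\tag{3}$$

## 3. Main results

We assume the hypotheses of [9], with no upper bounds on $\mu_1,\mu_2$.

- (r1) $S_k:H\to H$ $(k\ge1)$ are nonexpansive, and $S:H\to H$ is asymptotically nonexpansive with sequence $\{\theta_n\}$.
- (r2) $W_n$ is the $W$-mapping of $\{S_k\}$, with weights $0<\xi_k\le\bar\xi<1$.
- (r3) $A:H\to H$ is pseudomonotone and $L$-Lipschitzian, and $\|Au\|\le\liminf\|Au_n\|$ whenever $C\ni u_n\rightharpoonup u$.
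- (r4) $\Theta_1,\Theta_2$ satisfy (H1)–(H4), and $B_1,B_2$ are $\alpha$- and $\beta$-inverse-strongly monotone.
- (r5) $f:H\to H$ is a $\delta$-contraction, $F:H\to H$ is $\eta$-strongly monotone and $\kappa$-Lipschitzian, $0<\mu<2\eta/\kappa^2$, and $\delta<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.
- (r6) $\Omega:=\operatorname{Fix}(S)\cap\bigcap_k\operatorname{Fix}(S_k)\cap\operatorname{Fix}(G)\cap\operatorname{VI}(C,A)\ne\emptyset$.
- (r7) $\varepsilon_n\in[0,1]$, $\sigma_n\in(0,1]$ and $\alpha_n,\beta_n\in(0,1)$ with $\alpha_n+\beta_n<1$. Moreover $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\varepsilon_n=O(\alpha_n)$, $\theta_n=o(\alpha_n)$, $0<\liminf\beta_n\le\limsup\beta_n<1$ and $\limsup\sigma_n<1$.

The following are Algorithms 3.1 and 3.7 of [9].

**Algorithm 3.1.** Fix $\gamma>0$, $\nu,\ell\in(0,1)$ and $x_0,x_1\in H$.

*Step 1.* Put $p_n=W_nx_n+\varepsilon_n(W_nx_n-W_nx_{n-1})$ and let $q_n$ solve (2).

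*Step 2.* Put $y_n=P_C(q_n-\zeta_nAq_n)$, where $\zeta_n$ is the largest element of $\{\gamma,\gamma\ell,\gamma\ell^2,\dots\}$ for which $\zeta_n\|Aq_n-Ay_n\|\le\nu\|q_n-y_n\|$.

*Step 3.* With $C_n=\{y:\langle q_n-\zeta_nAq_n-y_n,y-y_n\rangle\le0\}$, put $z_n=P_{C_n}(q_n-\zeta_nAy_n)$ and $t_n=\nu x_n+(1-\nu)z_n$.

*Step 4.* Put $x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_n\mu F)S^nt_n$.

**Algorithm 3.2.** Proceed in the same way, but let $t_n$ solve $t_n=\nu z_n+(1-\nu)S^nt_n$. For this rule we assume $(1-\nu)(1+\theta_n)<1$ for all $n$, so that $t_n$ is well defined by Banach's theorem.

The next lemma is contained in the proofs of [9, Lemmas 3.2–3.4]. We recall the argument to show that it does not depend on how $q_n$ is produced.

**Lemma 3.3.** *For any sequence $\{q_n\}$ we have $\zeta_n\ge\min\{\gamma,\nu\ell/L\}$, and for $p\in\operatorname{VI}(C,A)$,*
$$\|z_n-p\|^2\le\|q_n-p\|^2-(1-\nu)(\|q_n-y_n\|^2+\|y_n-z_n\|^2).\tag{4}$$
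*If $q_n\rightharpoonup z$ and $q_n-y_n\to0$ along a subsequence, then $z\in\operatorname{VI}(C,A)$.*

*Proof.* Every trial step not exceeding $\nu/L$ is accepted, which gives the first bound. Since $p\in C_n$ and $\langle Ay_n,y_n-p\rangle\ge0$,
$$\|z_n-p\|^2\le\|q_n-p\|^2-\|q_n-y_n\|^2-\|y_n-z_n\|^2+2\langle q_n-\zeta_nAy_n-y_n,z_n-y_n\rangle.$$
As $z_n\in C_n$, the last term is at most $2\nu\|q_n-y_n\|\|y_n-z_n\|$. This proves (4).

Along the subsequence, $y_n\rightharpoonup z\in C$. Fix $w\in C$. The projection inequality for $y_n$ gives $e_n:=\max\{0,\langle Ay_n,y_n-w\rangle\}\to0$. If $Az=0$, there is nothing to prove. Otherwise (r3) gives $w_n:=w+e_nAy_n/\|Ay_n\|^2\to w$. Now $\langle Ay_n,w_n-y_n\rangle\ge0$, so $\langle Aw_n,w_n-y_n\rangle\ge0$. In the limit $\langle Aw,w-z\rangle\ge0$, and Minty's lemma applies. $\square$

Outside the classical range, (2) need not be a contraction equation. To study it, put
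$$\omega_c(t)=c+(1-c)t,\qquad\rho=\max_{-1\le t\le1}\ \omega_a(t)_+\,\omega_b(t)_+,$$
where $s_+=\max\{s,0\}$. Fix a maximizer $t_0$. Taking $t=1$ shows that $\rho\ge1$, so $\omega_a(t_0)$ and $\omega_b(t_0)$ are positive. Moreover,
$$\rho=1\iff a+b\le2.\tag{5}$$
Indeed, $\omega_a(t)+\omega_b(t)=2-(2-a-b)(1-t)$, so $a+b\le2$ gives $\rho\le1$ by the arithmetic–geometric mean inequality. If $a+b>2$, then $(\omega_a\omega_b)'(1)=2-a-b<0$, so $\rho>1$.

**Lemma 3.4.** *Let $\sigma\in[0,1)$, $\lambda=1-\sigma$, $p\in H$ and $k=\omega_b(t_0)/\omega_a(t_0)$. Give $H\times H$ the Hilbert norm $\|(u,v)\|_*^2=\lambda k\|u\|^2+\|v\|^2$. Then the Lipschitzian mapping*
$$M(u,v)=\bigl(u-N_1v,\ v-N_2(\sigma p+\lambda u)\bigr)$$
*satisfies $\langle Mw-Mw',w-w'\rangle_*\ge(1-\sqrt{\lambda\rho})\|w-w'\|_*^2$ for all $w,w'$.*

*Proof.* Since $\omega_a,\omega_b$ are affine, first-order optimality of $t_0$ gives, for $|t|\le1$,
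$$\frac{\omega_a(t)}{\omega_a(t_0)}+\frac{\omega_b(t)}{\omega_b(t_0)}=2+(t-t_0)\,(\log\omega_a\omega_b)'(t_0)\le2.$$
That is, $k\omega_a(t)+\omega_b(t)\le2\omega_b(t_0)=2\sqrt{k\rho}$. Write $w-w'=(u,v)$ and $\langle u,v\rangle=t\|u\|\|v\|$ with $|t|\le1$. By (3),
$$\langle Mw-Mw',w-w'\rangle_*\ge\|(u,v)\|_*^2-\lambda\bigl(k\omega_a(t)+\omega_b(t)\bigr)\|u\|\|v\|.$$
Finally, $2\lambda\sqrt{k\rho}\,\|u\|\|v\|\le\sqrt{\lambda\rho}\,\|(u,v)\|_*^2$. $\square$

**Theorem 3.5.** *Assume only (r4).*

*(i) Let $\sigma\in(0,1)$ and $(1-\sigma)\rho<1$; the latter is automatic if $a+b\le2$. For each $p\in H$, the equation $q=\sigma p+(1-\sigma)Gq$ has a unique solution $R_\sigma p$. For all sufficiently small $h>0$, the iteration*
$$u^{j+1}=T^{\Theta_1}_{h\mu_1}\bigl((1-h)u^j+hN_1v^j\bigr),\qquad v^{j+1}=T^{\Theta_2}_{h\mu_2}\bigl((1-h)v^j+hN_2q^j\bigr),\tag{6}$$
*where $q^j=\sigma p+(1-\sigma)u^j$, gives $q^j\to R_\sigma p$ at a geometric rate.*

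*(ii) If $a+b\le2$, then $\operatorname{Fix}(G)$ is closed and convex, and $I-G$ is demiclosed at zero. If also $C$ is bounded, then $\operatorname{Fix}(G)\ne\emptyset$.*

*Proof.* For $x\in C$ let
$$\mathcal A_ix=\{w:\mu_i\Theta_i(x,y)\ge\langle w,y-x\rangle\ \ \forall y\in C\},$$
and let $\mathcal A_ix=\emptyset$ otherwise. By Lemma 1.1, $(I+h\mathcal A_i)^{-1}=T^{\Theta_i}_{h\mu_i}$. Minty's theorem shows that each $\mathcal A_i$ is maximal monotone. Hence so is $\mathcal A=\mathcal A_1\times\mathcal A_2$ for the norm $\|\cdot\|_*$. The zeros of $\mathcal A+M$ are the pairs with $u=T_1v$ and $v=T_2(\sigma p+(1-\sigma)u)$.

(i) These zeros correspond bijectively to the solutions $q=\sigma p+(1-\sigma)u$. By Lemma 3.4, $M$ is strongly monotone and Lipschitzian. Thus $(I+h\mathcal A)^{-1}(I-hM)$ is a contraction for small $h$. Its fixed points are the zeros of $\mathcal A+M$, and its Picard iteration is (6).

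(ii) Take $\sigma=0$. By (5) and Lemmas 3.4 and 2.3, $\mathcal A+M$ is maximal monotone. The set $\operatorname{Fix}(G)$ is the first projection of its zero set. Hence it is convex, and it is nonempty when $C$ is bounded. It is closed because $G$ is continuous.

Suppose $x_n\rightharpoonup x$ and $x_n-Gx_n\to0$. The sequence $v_n=T_2x_n$ is bounded, and
$$(0,\ N_2x_n-N_2Gx_n)\in(\mathcal A+M)(Gx_n,v_n).$$
The left side tends to zero. If $v$ is a weak cluster point of $\{v_n\}$, Lemma 2.3 shows that $(x,v)$ is a zero of $\mathcal A+M$. Thus $Gx=x$. $\square$

**Lemma 3.6.** *Assume (r4) and $a+b\le2$. For $p,p'\in H$ write $e=p-p'$ and $d=R_\sigma p-R_\sigma p'$.*

*(i) If $\bar\sigma\in(0,1)$ and $\Delta(\bar\sigma)\ge0$, there is $K=K(a,b,\bar\sigma)$ such that, for all $\sigma\in(0,\bar\sigma]$,*
$$\|d\|\le\|e\|,\qquad\|e-d\|^4\le K\|e\|^2(\|e\|^2-\|d\|^2).$$

*(ii) For each $\epsilon\in(0,1)$ there are $K,\sigma_0>0$, depending only on $a,b,\epsilon$, such that, for all $\sigma\in(0,\sigma_0]$,*
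$$\|d\|^2\le(1+K\sigma)\|e\|^2-(1-\epsilon)\|e-d\|^2.$$

In particular, in case (i) the mapping $R_\sigma$ is strongly nonexpansive in the sense of [7].

*Proof.* Let $q=R_\sigma p$ and $q'=R_\sigma p'$, and put
$$d_1=T_2q-T_2q',\qquad d_2=Gq-Gq',\qquad r=d_1-d_2,\qquad s=d-d_1.$$
If $d=0$, then $e=0$. We may therefore rescale all these vectors so that $\|d\|=1$. From $d=\sigma e+(1-\sigma)d_2$ we obtain
$$e-d=\frac{1-\sigma}{\sigma}(r+s),\qquad\frac{\sigma}{1-\sigma}(\|e\|^2-1)=1-\|d_2\|^2+\frac1\sigma\|r+s\|^2.\tag{7}$$
Define
$$Q_\sigma(r,s)=(1-a)\|r\|^2+(1-b)\|s\|^2+\sigma^{-1}\|r+s\|^2.\tag{8}$$
Applying Lemma 2.5 to $T_2$ and $T_1$, and using $\|d_1\|\le3$, we get
$$\frac{\sigma}{1-\sigma}(\|e\|^2-1)\ge Q_\sigma(r,s)+\vartheta(\|r\|^4+\|s\|^4).\tag{9}$$
Here $\vartheta=\min\{\vartheta_a/9,\vartheta_b\}\ge0$, and $\vartheta>0$ if neither $a$ nor $b$ equals $1$.

The $2\times2$ matrix of $Q_\sigma$ has trace $2-a-b+2/\sigma>0$ and determinant $\Delta(\sigma)/\sigma$. Suppose $\sigma\le\sigma'\le1$ and $\Delta(\sigma')\ge0$. Then $Q_{\sigma'}\ge0$, so $Q_\sigma(r,s)\ge(1/\sigma-1/\sigma')\|r+s\|^2$. By (7) and (9),
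$$\|e\|^2-\|d\|^2\ge(1-\sigma/\sigma')\|e-d\|^2.\tag{10}$$

(i) Taking $\sigma'=\bar\sigma$ gives $\|d\|\le\|e\|$, hence $\|e-d\|\le2\|e\|$. If $\sigma\le\bar\sigma/2$, then (10) proves the claim. If $a=1$ or $b=1$, then $\Delta(1)\ge0$, and (10) with $\sigma'=1$ proves it for all $\sigma\le\bar\sigma$.

In the remaining case $\vartheta>0$, $Q_\sigma\ge0$ and $\sigma>\bar\sigma/2$. Since $\|r+s\|^4\le8(\|r\|^4+\|s\|^4)$, formulas (7) and (9) give
$$\|e\|^2-1\ge\frac\vartheta8\Bigl(\frac{\bar\sigma}2\Bigr)^3\|e-d\|^4.$$
As $\|e\|\ge1$, the claim follows.

(ii) If $a+b<2$ or $a=b=1$, then $\Delta(\sigma')\ge0$ for some $\sigma'\in(0,1]$, and (10) suffices. Otherwise $1-b=a-1$ has modulus in $(0,1)$, and $\vartheta>0$. With $w=r+s$,
$$Q_\sigma(r,s)=(1-b)\langle w,2s-w\rangle+\sigma^{-1}\|w\|^2\ge(\sigma^{-1}-1)\|w\|^2-2\|w\|\|s\|.$$
Two applications of Young's inequality give
$$2\|w\|\|s\|\le\frac{\epsilon}{2\sigma}\|w\|^2+\frac{2\sigma}\epsilon\|s\|^2\le\frac{\epsilon}{2\sigma}\|w\|^2+\vartheta\|s\|^4+K'\sigma^2,\qquad K'=\frac1{\vartheta\epsilon^2}.$$
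For $\sigma\le\epsilon/2$, the right side of (9) is therefore at least $(1-\epsilon)\sigma^{-1}\|w\|^2-K'\sigma^2$. By (7),
$$\|e\|^2-1\ge(1-\epsilon)\|e-d\|^2-K'\sigma.$$
If also $K'\sigma\le1/2$, then $\|e\|^2\ge1/2$, and the claim holds with $K=2K'$. $\square$

**Theorem 3.7.** *Assume (r1)–(r7) and $\mu_1/\alpha+\mu_2/\beta\le4$. Suppose that one of the following holds:*

*(A) $\sigma_n\le\bar\sigma$ for all large $n$, where $\bar\sigma\in(0,1)$ and $\Delta(\bar\sigma)\ge0$;*

*(B) $\sigma_n/\alpha_n\to0$.*

*Then Algorithms 3.1 and 3.2 are well defined. For all $x_0,x_1$, their iterates converge strongly to the unique $x^*\in\Omega$ solving the HVI*
$$\langle(\mu F-f)x^*,p-x^*\rangle\ge0,\qquad\forall p\in\Omega.\tag{11}$$

*Proof.* By Theorem 3.5 and Section 2, Step 1 of the algorithms is well defined and $\Omega$ is closed and convex. Since $\eta\le\kappa$, we have $\tau\le\mu\eta$. Thus $\Phi=\mu F-f$ is Lipschitzian and strongly monotone with constant $m=\mu\eta-\delta>0$. Hence (11) has a unique solution $x^*$.

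Put
$$X_n=\|x_n-x^*\|,\qquad w_n=S^nt_n,\qquad\varrho_n=\|w_n-x_n\|,\qquad b_n=\langle\Phi x^*,x^*-x_n\rangle.$$
All estimates below are for large $n$. The constants $K,c>0$ may change from line to line. They and the $o(\cdot)$ terms do not depend on the iterates.

**Step 1.** We estimate $\|w_n-x^*\|$.

In case (A) let $k_n=0$. In case (B) let $k_n=K\sigma_n$, with $K$ from Lemma 3.6(ii) for $\epsilon=1/2$. In both cases $k_n=o(\alpha_n)$. Since $R_{\sigma_n}x^*=x^*$, Lemma 3.6 gives
$$\Gamma_n:=(1+k_n)\|p_n-x^*\|^2-\|q_n-x^*\|^2\ge0.$$
It also shows that $p_n-q_n\to0$ along any subsequence on which $p_n$ is bounded and $\Gamma_n\to0$.

The mapping $W_n$ is $\xi_1$-averaged, and $2\varepsilon_nst\le\varepsilon_n^{3/2}s^2+\varepsilon_n^{1/2}t^2$ for real $s,t$. Hence
$$\|p_n-x^*\|^2\le(1+o(\alpha_n))X_n^2+o(1)\|x_n-x_{n-1}\|^2-\frac{1-\xi_1}{\xi_1}\|x_n-W_nx_n\|^2.$$
For Algorithms 3.1 and 3.2, respectively, we have
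$$\|t_n-x^*\|^2\le\nu X_n^2+(1-\nu)\|z_n-x^*\|^2,\qquad\|t_n-x^*\|\le\frac{\nu}{\nu-(1-\nu)\theta_n}\|z_n-x^*\|.$$
Combine these estimates with (4) and $\|w_n-x^*\|\le(1+\theta_n)\|t_n-x^*\|$. For both algorithms,
$$\|w_n-x^*\|^2\le(1+o(\alpha_n))X_n^2+o(1)\|x_n-x_{n-1}\|^2-cD_n',\tag{12}$$
where $D_n'=\|x_n-W_nx_n\|^2+\Gamma_n+\|q_n-y_n\|^2+\|y_n-z_n\|^2$.

**Step 2.** We derive a recursion and show that $\{x_n\}$ is bounded.

Write $x_{n+1}=\bar x_n-\alpha_nh_n$, where
$$\bar x_n=\beta_nx_n+(1-\beta_n)w_n,\qquad h_n=\Phi x_n+\mu(Fw_n-Fx_n).$$
Then $\|h_n\|\le K(1+X_n+\varrho_n)$, and
$$\langle h_n,\bar x_n-x^*\rangle\ge mX_n^2-b_n-K\varrho_n(1+X_n+\varrho_n).$$
Expand $X_{n+1}^2$ and use $2\alpha_n\varrho_n(1+X_n)\le\alpha_n^{3/2}(1+X_n)^2+\alpha_n^{1/2}\varrho_n^2$. This gives
$$X_{n+1}^2\le\|\bar x_n-x^*\|^2-2m\alpha_nX_n^2+2\alpha_nb_n+o(\alpha_n)(1+X_n^2)+o(1)\varrho_n^2.$$
We also have
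$$\|\bar x_n-x^*\|^2=\beta_nX_n^2+(1-\beta_n)\|w_n-x^*\|^2-\beta_n(1-\beta_n)\varrho_n^2,$$
$$\|x_{n+1}-x_n\|^2\le K\varrho_n^2+o(\alpha_n)(1+X_n^2).$$
Put $D_n=D_n'+\varrho_n^2+\|x_{n+1}-x_n\|^2$. The last three relations and (12) yield a constant $c>0$, fixed from now on, such that
$$X_{n+1}^2\le(1-m\alpha_n)X_n^2+\alpha_n(2b_n+o(1))-2cD_n+o(1)D_{n-1}.$$
Thus $V_n=X_n^2+cD_{n-1}$ satisfies
$$V_{n+1}\le(1-m\alpha_n)V_n+\alpha_n(2b_n+o(1))-\frac c2(D_n+D_{n-1}).\tag{13}$$
Since $2b_n\le\frac m2V_n+K$, we get $V_{n+1}\le(1-\frac m2\alpha_n)V_n+K\alpha_n$. Hence $\{x_n\}$, $\{p_n\}$ and $\{b_n\}$ are bounded.

**Step 3.** We show that
$$\limsup_{n\to\infty}\Bigl(2b_n-\frac{c}{2\alpha_n}(D_n+D_{n-1})\Bigr)\le0.\tag{14}$$

Suppose the bracket exceeds a positive constant along a subsequence. Along it, $D_n+D_{n-1}\to0$, and we may assume $x_n\rightharpoonup z$. For $j\in\{n-1,n\}$, it follows successively that each of
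$$W_jx_j,\quad p_j,\quad q_j,\quad y_j,\quad z_j,\quad w_j,\quad t_j,\quad x_{j+1}$$
differs from $x_j$ by a vector tending to zero.

Lemmas 2.1, 2.2 and 3.3 give $z\in\bigcap_k\operatorname{Fix}(S_k)\cap\operatorname{VI}(C,A)$. Next,
$$q_n-Gq_n=\frac{\sigma_n}{1-\sigma_n}(p_n-q_n)\to0,$$
so $Gz=z$ by Theorem 3.5(ii). Finally, comparing consecutive powers as in Schu [19],
$$\|x_n-Sx_n\|\le\|x_n-w_n\|+(1+\theta_n)\|t_n-t_{n-1}\|+(1+\theta_1)\|w_{n-1}-x_n\|\to0.$$
So $Sz=z$ by Lemma 2.2, and $z\in\Omega$. By (11), $b_n\to\langle\Phi x^*,x^*-z\rangle\le0$ along the subsequence, which is a contradiction.

Now (13), (14) and Lemma 2.4 give $V_n\to0$. $\square$

For $a,b<1$, condition (A) is just $\limsup\sigma_n<1$, so Theorem 3.7 covers the parameter range of [9, Theorems 3.5 and 3.8]. The conditions placed there on the iterates were not needed above.

Lemma 3.6 also extends Browder's theorem [6] to $G$ on the whole closed triangle.

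**Corollary 3.8.** *Assume (r4), $a+b\le2$ and $\operatorname{Fix}(G)\neq\emptyset$. Then $R_\sigma p\to P_{\operatorname{Fix}(G)}p$ as $\sigma\downarrow0$, for every $p\in H$.*

*Proof.* Put $z=P_{\operatorname{Fix}(G)}p$ and $q_\sigma=R_\sigma p$. Given $\epsilon\in(0,1)$, Lemma 3.6(ii) gives, for small $\sigma$,
$$\|q_\sigma-z\|^2\le(1+K\sigma)\|p-z\|^2-(1-\epsilon)\|p-q_\sigma\|^2.$$
So $q_\sigma$ stays bounded and $q_\sigma-Gq_\sigma\to0$. Its weak cluster points lie in $\operatorname{Fix}(G)$, whence $\liminf\|p-q_\sigma\|\ge\|p-z\|$. Therefore $\limsup\|q_\sigma-z\|^2\le\epsilon\|p-z\|^2$. $\square$

## 4. Sharpness and examples

Throughout this section $\alpha,\beta,\mu_1,\mu_2$ are fixed. Complex Hilbert spaces, including $\mathbb C=\mathbb R^2$, are regarded as real ones.

If $\mathcal A_i:H\to H$ is monotone and Lipschitzian, then $\Theta_i(x,y)=\mu_i^{-1}\langle\mathcal A_ix,y-x\rangle$ satisfies (H1)–(H4), and
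$$T^{\Theta_i}_{\mu_i}(x+\mathcal A_ix)=x\qquad(x\in C).\tag{15}$$
We specify bifunctions in this way.

**Lemma 4.1.** *Let $C=H$ be a complex Hilbert space, $0<r_1\le\omega_a(\cos\phi)$ and $0<r_2\le\omega_b(\cos\psi)$. There are data satisfying (r4) with $T_1=r_1e^{i\phi}I$ and $T_2=r_2e^{i\psi}I$.*

*Proof.* Take $B_1=(1-e^{i\phi})I/(2\alpha)$, so that $I-2\alpha B_1$ is an isometry. Then $e^{-i\phi}N_1$ is multiplication by $a+(1-a)e^{-i\phi}$, whose real part is $\omega_a(\cos\phi)$. Hence $\mathcal A_1=r_1^{-1}e^{-i\phi}N_1-I$ is monotone, and (15) gives the formula for $T_1$. The construction of $T_2$ is the same. $\square$

Taking $\phi=-\psi=\arccos t_0$ realizes $G=gI$ for every $g\in(0,\rho]$. If $(1-\sigma)\rho\ge1$, we can take $g=1/(1-\sigma)$, and the implicit equation becomes $\sigma p=0$. So the condition $(1-\sigma)\rho<1$ in Theorem 3.5(i) is exact.

In the examples concerning the algorithms we take
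$$A=0,\qquad f=0,\qquad F=I,\qquad\mu=1,\qquad\varepsilon_n=0.\tag{16}$$
Then $z_n=y_n=P_Cq_n$.

**Theorem 4.2.** *Let $\{\alpha_n\},\{\beta_n\},\{\sigma_n\}$ satisfy (r7). In each case below there are linear data on $C=H=\mathbb R^2$, satisfying (r1)–(r6) and (16) with $\Omega=\{0\}$, for which the stated conclusion holds for both algorithms and every $x_1\ne0$.*

*(i) If $a+b>2$, then either some equation (2) has no solution or $\|x_n\|\to\infty$.*

*(ii) If $a+b\le2$, $\sigma_n\equiv\sigma$ and $\Delta(\sigma)<0$, then $\|x_n\|\to\infty$. Here the weights $\xi_k$ are chosen as part of the data.*

*(iii) If $a+b\le2$, $(2-a)(2-b)<1$, and (2) is replaced by $q_n=\sigma_np_n+(1-\sigma_n)Gp_n$, then $\|x_n\|\to\infty$.*

*Proof.* Take $S=I$. If $q_n=c_nx_n$ with $c_n\in\mathbb C$, then
$$x_{n+1}=\bigl[1-\alpha_n+\nu'(1-\alpha_n-\beta_n)(c_n-1)\bigr]x_n,$$
where $\nu'=1-\nu$ for Algorithm 3.1 and $\nu'=1$ for Algorithm 3.2. Thus $x_n$ stays nonzero as long as $\operatorname{Re}c_n\ge1$. If in addition $\liminf\operatorname{Re}c_n>1$, then $|x_n|\to\infty$.

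(i) Take $S_k=I$ and $G=gI$ with $1<g\le\rho$. Whenever $(1-\sigma_n)g<1$,
$$c_n=\frac{\sigma_n}{1-(1-\sigma_n)g}\ge1+(1-\sigma_n)(g-1).$$
If $(1-\sigma_n)\rho<1$ for all $n$, then $g=\rho$ gives divergence. Otherwise let $n_0$ be the first index with $(1-\sigma_{n_0})\rho\ge1$, and take $g=1/(1-\sigma_{n_0})$. Then $p_{n_0}=x_{n_0}\ne0$, and (2) has no solution at $n_0$.

(ii) The form (8) has negative determinant. Choose real $r\ne0$ and $s$ with $Q_\sigma(r,s)<0$. For small $h>0$, Lemma 4.1 realizes $G=gI$ with
$$g=\omega_a(\cos hr)\,\omega_b(\cos hs)\,e^{ih(r+s)}.\tag{17}$$
Since $\omega_c(\cos t)=1-\frac12(1-c)t^2+O(t^4)$, for small $h$ we have
$$1-|g|^2+\sigma^{-1}|1-g|^2=h^2Q_\sigma(r,s)+O(h^4)<0.\tag{18}$$
By Theorem 3.5(i), $R_\sigma$ exists and is multiplication by $R=\sigma/(1-(1-\sigma)g)$. By (7) and (18), $|R|>1$.

Choose $\chi\in(1,|R|)$, and put $w=\chi/R$ and $\xi_k\equiv\xi=(1+|w|)/2<1$. Let $S_1=\xi^{-1}(w-1+\xi)I$, which is nonexpansive, and let $S_k=I$ for $k\ge2$. Then $W_n=wI$ and $c_n\equiv\chi>1$.

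(iii) Here $\Delta(1)=(2-a)(2-b)-1<0$. The construction (17)–(18) with $\sigma=1$ gives $\operatorname{Re}g>1$. Take $S_k=I$. Then $c_n=1+(1-\sigma_n)(g-1)$, and $\limsup\sigma_n<1$ gives divergence. $\square$

Theorems 3.7 and 4.2 prove statements 1–3 of the Introduction. We next show that above the line the system itself loses its structure.

**Theorem 4.3.** *Let $a+b>2$.*

*(i) Every nonempty closed subset of a complex Hilbert space $H\neq\{0\}$ equals $\operatorname{Fix}(G)$ for some data satisfying (r4) with $C=H$.*

*(ii) There are data satisfying (r4), with $C$ the closed unit ball of $\ell^2$, for which (1) has no solution.*

*Proof.* Put $\phi=\arccos t_0$. Since $\rho>1$, we can choose $r_2\le\omega_b(t_0)$ with $r_2\omega_a(t_0)>1$. Take $B_1$ and $T_2=r_2e^{-i\phi}I$ from Lemma 4.1. Then $N_1T_2=\chi I$ with $\operatorname{Re}\chi=r_2\omega_a(t_0)>1$.

Fix $\epsilon\in(0,1)$ with $|\chi|\epsilon/(1-\epsilon)\le\operatorname{Re}\chi-1$, and let $E:H\to H$ be any $\epsilon$-Lipschitzian mapping. Then $(I+E)^{-1}-I$ is $\epsilon/(1-\epsilon)$-Lipschitzian. Hence
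$$\mathcal A_1=\chi(I+E)^{-1}-I$$
is monotone and Lipschitzian. By (15), $G=I+E$.

(i) Given a nonempty closed set $Z$, take $Ex=\epsilon\operatorname{dist}(x,Z)\,e$, where $e$ is a unit vector.

(ii) The system (1) is symmetric in its two inequalities, so we may assume $\omega_a(t_0)>1$. Take $r_2=\min\{1,\omega_b(t_0)\}$. On complex $\ell^2$, Kakutani's classical shift construction
$$Vx=(1-\|x\|,x_1,x_2,\dots)$$
is $\sqrt2$-Lipschitzian, maps the unit ball $C$ into itself, and has no fixed point. Put $E=\frac\epsilon3(V-I)$ and restrict both bifunctions to $C\times C$. For $x\in C$, both $r_2e^{-i\phi}x$ and $x+Ex$ lie in $C$. So (15) still gives $Gx=x+Ex\ne x$. $\square$

These examples use skew bifunctions. The two thresholds for convexity and for constant weights are nevertheless the same for the GSVI, even with gradient mappings.

**Theorem 4.4.** *The following occur with $H=\mathbb R^3$, $\Theta_1=\Theta_2=0$, $C$ the convex hull of four points, and $B_1,B_2$ gradients of convex quadratic functions.*

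*(i) If $a+b>2$, then $\operatorname{Fix}(G)$ can consist of exactly three points.*

*(ii) If $a+b\le2$, $\sigma_n\equiv\sigma\in(0,1)$ and $\Delta(\sigma)<0$, the data can be chosen so that (r1)–(r7) hold, $\Omega=\{0\}$, and neither algorithm converges to $0$ from a suitable starting point.*

*Proof.* Write $H=\mathbb C\times\mathbb R$. For unit vectors $e_1,e_2\in\mathbb C$, reflections $U_1,U_2$ of the plane, and $d,\Lambda>0$, put
$$C=\operatorname{conv}\{(\pm e_1,0),(\pm e_2,-d)\},$$
$$B_1(z,y)=\Bigl(\frac{z-U_1z}{2\alpha},-\frac\Lambda{\mu_1}\Bigr),\qquad B_2(z,y)=\Bigl(\frac{z-U_2z}{2\beta},\frac\Lambda{\mu_2}\Bigr).$$
The linear parts of $\alpha B_1$ and $\beta B_2$ are orthogonal projections, so $B_1,B_2$ have the required properties.

Let $[\,\cdot\,]$ denote truncation to $[-1,1]$. If $\Lambda$ is large, then for $|z|\le1$ and $-d\le y\le0$,
$$
\begin{aligned}
T_1(z,y)&=\bigl([\langle(1-a)z+aU_1z,e_1\rangle]\,e_1,\ 0\bigr),\\
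T_2(z,y)&=\bigl([\langle(1-b)z+bU_2z,e_2\rangle]\,e_2,\ -d\bigr).
\end{aligned}\tag{19}
$$
Indeed, each right side is the projection of $N_i(z,y)$ onto one horizontal edge of $C$. The projection inequality also holds at the other two vertices: its horizontal term is bounded, while its vertical term is at most $-d(\Lambda-d)$.

(i) Let $\langle e_1,e_2\rangle=t_0$, and let $U_1=U_2$ interchange $e_1$ and $e_2$. By (19), the fixed points of $G$ are the points $(xe_1,0)$ with $x=[\omega_a(t_0)[\omega_b(t_0)x]]$. Since $\rho>1$, the solutions are $x=0$ and $x=\pm\min\{1,\omega_a(t_0)\}$.

(ii) Take $r,s,h,g,\chi,w,\xi$ from the proof of Theorem 4.2(ii). Let $e_2=e^{ihs}$ and $e_1=e^{ih(r+s)}$, and choose the reflections so that $U_2(1)=e_2$ and $U_1(e_2)=e_1$. Since $r\ne0$ and $h$ is small, $1=c_1e_1+c_2e_2$ for some real $c_1,c_2$. Choose $d$ with $\chi(1-|c_2|d)>1$, and then $\Lambda$ as above.

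For small real $x\ge0$, (19) gives $G(x,0)=(gx,0)$. Also $(x,-|c_2|dx)\in C$, so
$$\|P_C(x,0)-(x,0)\|\le|c_2|dx.\tag{20}$$
Use (16). Extend the mappings $S_k$ of Theorem 4.2(ii) by the identity in the last coordinate. Let $S$ be the metric projection onto the real segment $[0,\bar s]\times\{0\}$, with $\bar s>0$ small. Then $S^n=S$ and $\Omega=\{0\}$.

Suppose $x_n=(s_n,0)$ with $0<s_n\le\bar s$. The unique solution of (2) is $q_n=(\chi s_n,0)$. In Algorithm 3.2 we have $t_n=\nu z_n+(1-\nu)Sz_n$ and $St_n=Sz_n$. Hence, by (20), both algorithms give
$$St_n=(s_n',0),\qquad\min\{\bar s,\chi's_n\}\le s_n'\le\bar s,$$
for a constant $\chi'>1$. Therefore $x_{n+1}=(s_{n+1},0)$, with
$$s_{n+1}=\beta_ns_n+(1-\alpha_n-\beta_n)s_n'\in(0,\bar s].$$
Start from $s_1=\bar s$. If $s_n\to0$, then $s_{n+1}\ge s_n>0$ for all large $n$, which is impossible. $\square$

**Example 4.5.** For $\mu_1=3\alpha$ and $\mu_2=\beta/2$ we have $\Delta(\sigma)=(2-3\sigma)/8$. A constant weight works for all data exactly when $\sigma\le2/3$, whereas no admissible weights make the explicit step work for all data.

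For $\mu_1=3\alpha$ and $\mu_2=\beta$ we have $\Delta(\sigma)=-\sigma/4$. Now no constant weight works for all data, but $\sigma_n=\alpha_n^2$ does. The same holds at every point of the line $a+b=2$ other than $a=b=1$. We have not determined the slowest decay of $\sigma_n$ that suffices on this line.
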